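# A Bracket-Free Proof of the Combinatorial Controllability Criteria for Standard-Basis Bilinear Systems on SO(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilinear system on $\mathrm{SO}(n)$ whose drift and control matrices are standard basis elements of $\mathfrak{so}(n)$, with piecewise constant inputs and free final time. Cheng, Zhang, and Li showed that it is controllable exactly when some of the associated transpositions multiply to an $n$-cycle, or equivalently when the associated graph is connected. Their proof rests on the Lie algebra rank condition. We give a short direct proof that uses neither this condition nor any Lie bracket. The reachable set is built up one coordinate at a time, starting from the plane of the drift. Each step needs only the intermediate value theorem and two facts of linear algebra. The same argument identifies the reachable set of an uncontrollable system of this form without the Frobenius theorem.

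**Key words.** Bilinear systems, controllability, rotation groups, Euler angles, symmetric groups, graph connectivity

## 1. Introduction

Bilinear systems on rotation groups model the steering of rigid bodies and of spins in a magnetic field. Since the work of Brockett [3] and of Jurdjevic and Sussmann [10], their controllability has usually been decided by the Lie algebra rank condition (LARC). On a compact connected Lie group, this says that a right-invariant system is controllable if and only if its drift and control matrices generate the Lie algebra.

When these matrices are standard basis elements of $\mathfrak{so}(n)$, the answer is combinatorial. Each matrix singles out a pair of indices, which can be read as a transposition or as an edge. Zhang and Li [14, Theorem 2] characterized controllability of driftless systems by $n$-cycles. The main theorem of Cheng, Zhang, and Li [4, Theorem 3.4] gives this criterion in the presence of a standard-basis drift, and [4, Theorem 3.18] gives the equivalent criterion of graph connectivity. Wang, Li, Li, Petersen, and Shi [13] also prove the driftless graph criterion, and they treat general drifts under a further hypothesis on the control graph.

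All of these proofs compute a Lie algebra and then invoke the LARC. The computation can be made very short, but the passage from brackets to trajectories is left to the LARC. Its proof needs a theorem that integrates the Lie algebra, such as Yamabe's or Chow's, and a recurrence argument that reverses the drift; see [10], and [12] for a recent account of the integration step. An elementary alternative is known in the driftless unitary setting, namely Givens elimination along a spanning tree [2, Lemma II.1], attributed there to O'Leary and Bullock. It clears a matrix entry by entry and assumes that each edge rotation can be applied on its own. With a drift that cannot be switched off, that assumption needs a separate proof.

In this paper we prove both criteria of [4] directly from the definition of controllability. One short lemma replaces the LARC and the bracket computation together. It says that if all rotations of two or more given coordinates are reachable, then one constant input coupling them to one new coordinate makes all rotations of the enlarged set reachable. We start from the two coordinates of the drift. The drift then acts inside the coordinates already treated, so the proof of the criteria never has to cancel it, and no case distinction arises.

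The ingredients have classical sources. The factorization in the lemma is that of generalized Euler angles, which goes back to Hurwitz [9]. See Davenport [6] for nonorthogonal axes in dimension three, and Crouch and Silva Leite [5] for the generation of $\mathrm{SO}(n)$ by one-parameter subgroups. The lemma is a semigroup version of the maximality of $\mathrm{SO}(n-1)$ among the proper closed connected subgroups of $\mathrm{SO}(n)$, due to Montgomery and Samelson [11]. Related arguments with orbits on spheres appear in Bianchi, Gardner, and Gronchi [1]. The correspondence between trees and cycles is due to Dénes [7]. Our contribution is to combine these ideas into a self-contained proof that includes the drift. We do not address the extensions to other bases and groups in [4, Section 4].

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 summarizes them.

## 2. Preliminaries

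### 2.1. The System and Its Reachable Set

Let $n\ge 2$ and $V=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb R^n$. Put $\Omega_{ij}=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$. The standard basis of $\mathfrak{so}(n)$ is $\mathcal B=\{\Omega_{ij}:i<j\}$. We study the system

$$
\dot X(t)=\Bigl(B_0+\sum_{k=1}^m u_k(t)B_k\Bigr)X(t),\qquad X(0)=I,\qquad B_k=\Omega_{i_kj_k}\in\mathcal B, \tag{2.1}
$$

with piecewise constant real inputs, and write $\Gamma=\{B_0,\dots,B_m\}$.

The *reachable set* $\mathcal R$ consists of the states $X(T)$ over all inputs and all $T\ge0$. The system is *controllable* if $\mathcal R=\mathrm{SO}(n)$. Thus $\mathcal R$ is the set of finite products of matrices

$$
\exp\Bigl(t\Bigl(B_0+\sum_{k=1}^m u_kB_k\Bigr)\Bigr),\qquad t\ge0,\quad u\in\mathbb R^m. \tag{2.2}
$$

In particular, $\mathcal R$ is closed under multiplication.

Following [4], we attach two objects to a subset $\Sigma\subseteq\mathcal B$. The graph $\tau(\Sigma)$ has vertex set $V$ and an edge $ij$ for each $\Omega_{ij}\in\Sigma$. The permutation $\iota(\Sigma)$ is the product of the corresponding transpositions $(i\,j)$, each used once and composed from right to left. It depends on an ordering of $\Sigma$.

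### 2.2. Basics of the Rotation Group

For $W\subseteq V$, put $\mathbb R^W=\operatorname{span}\{e_i:i\in W\}$ and $\mathfrak{so}(W)=\operatorname{span}\{\Omega_{ij}:i,j\in W\}$. Let $\mathrm{SO}(W)$ be the group of elements of $\mathrm{SO}(n)$ that fix $e_i$ for every $i\notin W$. It contains $e^{A}$ for every $A\in\mathfrak{so}(W)$.

**Lemma 2.1.** *Let $W\subseteq V$ with $|W|\ge2$.*

1. *If $x,y\in\mathbb R^W$ have equal length, then $Px=y$ for some $P\in\mathrm{SO}(W)$.*
2. *Every $X\in\mathrm{SO}(W)$ can be written as $Y^N$, with $N$ a positive integer and $Y\in \mathrm{SO}(W)$ as close to $I$ as desired.*

*Proof.* For (1), rotate a plane of $\mathbb R^W$ that contains $x$ and $y$. For (2), the real normal form says that $X$ rotates some mutually orthogonal planes of $\mathbb R^W$ and fixes their orthogonal complement. Divide each angle by a large $N$. ∎

## 3. Controllability Analysis without Lie Brackets

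We first see what one more edge does to the reachable set, and then what it does to a permutation. The criteria follow from these two observations.

### 3.1. Mapping Edges to Rotation Groups

A small example shows the mechanism.

**Example 3.1.** Take $n=3$, $B_0=\Omega_{12}$, and $B_1=\Omega_{23}$. The input $u_1=0$ produces all of $\mathrm{SO}(\{1,2\})$. The input $u_1=1$ produces $e^{tA}$ with $A=\Omega_{12}+\Omega_{23}$, and

$$
(e^{tA})_{33}=\tfrac12\bigl(1+\cos(\sqrt2\,t)\bigr).
$$

So $e^{tA}e_3$ visits every latitude of the upper hemisphere, while $\mathrm{SO}(\{1,2\})$ adjusts the longitude. The products $Pe^{tA}Q$ with $P,Q\in\mathrm{SO}(\{1,2\})$ therefore give every rotation $Y$ with $Y_{33}\ge0$. These include all rotations through an angle of at most $\pi/2$, so their squares exhaust $\mathrm{SO}(3)$.

In general no formula for $e^{tA}$ is needed. It is enough that the new coordinate vector moves.

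**Lemma 3.2.** *Let $W\subseteq V$ with $|W|\ge2$, let $q\in V\setminus W$, and put $W'=W\cup\{q\}$. Let $A\in\mathfrak{so}(W')$ satisfy $Ae_q\neq0$. If $\mathcal R$ contains $\mathrm{SO}(W)$ and $e^{tA}$ for all $t\ge0$, then $\mathcal R$ contains $\mathrm{SO}(W')$.*

*Proof.* Since $Ae_q\ne0$, the unit vector $e^{TA}e_q$ differs from $e_q$ for some $T>0$. Hence $c:=(e^{TA})_{qq}<1$.

Let $Y\in\mathrm{SO}(W')$ satisfy $Y_{qq}\ge c$. As $Y_{qq}\le 1$, the intermediate value theorem gives $t\in[0,T]$ with $(e^{tA})_{qq}=Y_{qq}$. The unit vectors $e^{tA}e_q$ and $Ye_q$ of $\mathbb R^{W'}$ then have the same $q$th coordinate, so their components in $\mathbb R^W$ have equal length. By Lemma 2.1(1), $Pe^{tA}e_q=Ye_q$ for some $P\in\mathrm{SO}(W)$. The matrix $Q=(Pe^{tA})^{-1}Y\in\mathrm{SO}(W')$ fixes $e_q$, so it lies in $\mathrm{SO}(W)$. Therefore

$$
Y=P\,e^{tA}\,Q\in\mathcal R .
$$

By Lemma 2.1(2), every element of $\mathrm{SO}(W')$ is a positive power of such a $Y$, and so lies in $\mathcal R$. ∎

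### 3.2. Mapping Edges to Permutation Cycles

The next lemma is the forest form of Dénes' observation [7]. We include its standard proof.

**Lemma 3.3.** *Let $\Sigma\subseteq\mathcal B$ be such that $\tau(\Sigma)$ is a forest. For every ordering of $\Sigma$, the orbits of $\iota(\Sigma)$ are the vertex sets of the components of $\tau(\Sigma)$.*

*Proof.* The claim holds for the empty set. Add the edges in the given order. Each new edge $pq$ joins two different components, so by induction $p$ and $q$ lie in different cycles, possibly of length one. Multiplication by $(p\,q)$ merges these two cycles and leaves the others unchanged:

$$
(a_1\cdots a_r\;p)(b_1\cdots b_s\;q)(p\;q)=(a_1\cdots a_r\;p\;b_1\cdots b_s\;q).\qquad\blacksquare
$$

### 3.3. Controllability in Terms of Cycles and Connectivity

We can now prove [4, Theorems 3.4 and 3.18]. Since $\iota$ depends on an ordering, we state the cycle condition in both its weak and its strong form.

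**Theorem 3.4.** *For the system (2.1), the following are equivalent.*

1. *The system is controllable on $\mathrm{SO}(n)$.*
2. *The graph $\tau(\Gamma)$ is connected.*
3. *For some $\Sigma\subseteq\Gamma$ and some ordering of it, $\iota(\Sigma)$ is an $n$-cycle.*
4. *For some $\Sigma\subseteq\Gamma$ with $n-1$ elements, $\iota(\Sigma)$ is an $n$-cycle in every ordering.*

*Proof.* (Sufficiency of connectivity): Assume (2). Lemma 3.3, applied to a spanning tree, gives (4) and hence (3).

For (1), start with $W=\{i_0,j_0\}$. The zero input gives $\mathrm{SO}(W)=\{e^{tB_0}:t\ge0\}\subseteq\mathcal R$. Now suppose that $\{i_0,j_0\}\subseteq W\ne V$ and $\mathrm{SO}(W)\subseteq\mathcal R$. By connectivity, some $B_k$ equals $\pm\Omega_{pq}$ with $p\in W$ and $q\notin W$, and necessarily $k\neq0$. Put

$$
A=B_0+B_k .
$$

Then $A\in\mathfrak{so}(W\cup\{q\})$ and $Ae_q=\pm e_p\ne0$. By (2.2), $e^{tA}\in\mathcal R$ for all $t\ge0$. Lemma 3.2 lets us replace $W$ by $W\cup\{q\}$. After $n-2$ steps we have $W=V$, which is (1).

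(Necessity of connectivity): Suppose that $\tau(\Gamma)$ has a component with vertex set $W\neq V$. Every $B_k$ maps $\mathbb R^W$ into itself, hence so does every element of $\mathcal R$. Some rotation sends $e_p$ with $p\in W$ to $e_q$ with $q\notin W$, so (1) fails. Likewise, every transposition $(i_k\,j_k)$ maps $W$ into itself. No product of them is an $n$-cycle, so (3) and (4) fail. ∎

**Remark 3.5.** The theorem also holds for the driftless system in which $B_0$ carries its own input $u_0$. For sufficiency take $u_0\equiv1$; the proof of necessity is unchanged. Moreover, the proof works with $A=B_0+\varepsilon B_k$ for any fixed $\varepsilon\ne0$. Inputs $u_1,\dots,u_m$ with values in $\{0,\varepsilon\}$, at most one of them nonzero at a time, are therefore enough.

### 3.4. Controllable Submanifolds and Spanning Forests

The same induction determines the reachable set when the graph is disconnected. Let $V_1,\dots,V_l$ be the vertex sets of the components of $\tau(\Gamma)$, numbered so that $i_0,j_0\in V_1$.

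**Corollary 3.6.** *The reachable set of (2.1) is the block diagonal group*

$$
\mathcal R=\mathrm{SO}(V_1)\times\cdots\times\mathrm{SO}(V_l).
$$

*Proof.* The exponent in (2.2) is block diagonal with skew-symmetric blocks, which gives the inclusion $\subseteq$.

For the reverse inclusion, the induction in Theorem 3.4 continues as long as an edge leaves $W$, so it gives $\mathrm{SO}(V_1)\subseteq\mathcal R$. If the edge of $B_k$ lies in another component, then $B_k$ commutes with $B_0$. Since $e^{-tB_0}\in\mathrm{SO}(V_1)$, we obtain

$$
e^{tB_k}=e^{-tB_0}\,e^{t(B_0+B_k)}\in\mathcal R\qquad(t\ge0).
$$

In each component $V_a$ with $a\ge2$ and $|V_a|\ge2$, we can thus start from any edge and run the same induction with $A=B_k$. This gives $\mathrm{SO}(V_a)\subseteq\mathcal R$. If $|V_a|=1$, then $\mathrm{SO}(V_a)=\{I\}$. Closure under multiplication finishes the proof. ∎

Finally, we recover the descriptions by minimal subsets in [4, Corollary 3.6 and Section 3.3]. One of them is phrased in terms of the Lie algebra $\operatorname{Lie}(\Sigma)$ generated by a set $\Sigma$. Translating into that language takes one bracket identity, used as in [4]. Nothing above depends on it.

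**Corollary 3.7.** *For the system (2.1), the following hold.*

1. *A set $\Sigma\subseteq\Gamma$ is minimal among those that yield an $n$-cycle in some ordering if and only if $\tau(\Sigma)$ is a spanning tree of $\tau(\Gamma)$.*
2. *The Lie algebra of $\mathcal R$ is $\operatorname{Lie}(\Gamma)=\bigoplus_a\mathfrak{so}(V_a)$. A set $\Xi\subseteq\Gamma$ is minimal with $\operatorname{Lie}(\Xi)=\operatorname{Lie}(\Gamma)$ if and only if $\tau(\Xi)$ consists of one spanning tree of each component of $\tau(\Gamma)$. For such a set, in any ordering, the orbits of $\iota(\Xi)$ are $V_1,\dots,V_l$.*

*Proof.* (1) A set that yields an $n$-cycle has a connected graph, by the necessity argument in Theorem 3.4. That graph contains a spanning tree, and every spanning tree yields an $n$-cycle by Lemma 3.3. Since deleting an edge disconnects a tree, the minimal sets are exactly the spanning trees.

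(2) Let $\Sigma\subseteq\mathcal B$, and let $W_1,\dots,W_r$ be the vertex sets of the components of $\tau(\Sigma)$. The subalgebra $\bigoplus_b\mathfrak{so}(W_b)$ contains $\Sigma$. Conversely, $[\Omega_{ij},\Omega_{jk}]=\Omega_{ik}$ for distinct $i,j,k$, and applying this along paths shows that $\operatorname{Lie}(\Sigma)$ contains each $\mathfrak{so}(W_b)$. Hence $\operatorname{Lie}(\Sigma)=\bigoplus_b\mathfrak{so}(W_b)$. With Corollary 3.6, this gives the first assertion. It also shows that $\operatorname{Lie}(\Xi)=\operatorname{Lie}(\Gamma)$ exactly when the two graphs partition $V$ into the same components. The minimal such $\Xi$ are the stated forests, and Lemma 3.3 gives their orbits. ∎

## 4. Summary

For systems on $\mathrm{SO}(n)$ whose drift and control matrices lie in the standard basis, the cycle and connectivity criteria follow by adding one edge at a time. An edge to a new vertex lengthens a permutation cycle by one letter, and it enlarges the reachable rotation group by one coordinate. Starting at the edge of the drift makes the second step the same for every edge. The proof needs no rank condition, integrability theorem, recurrence argument, or graph closure operation.

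## References

Statement numbers for [2], [4], and [14] refer to the arXiv versions.

[1] G. Bianchi, R. J. Gardner, and P. Gronchi, *Full rotational symmetry from reflections or rotational symmetries in finitely many subspaces*, arXiv:2202.04004, 2022.

[2] G. K. Brennen, D. P. O'Leary, and S. S. Bullock, *Criteria for exact qudit universality*, Phys. Rev. A, 71 (2005), 052318; arXiv:quant-ph/0407223.

[3] R. W. Brockett, *System theory on group manifolds and coset spaces*, SIAM J. Control, 10 (1972), pp. 265–284.

[4] G. Cheng, W. Zhang, and J.-S. Li, *Combinatorics-based approaches to controllability characterization for bilinear systems*, SIAM J. Control Optim., 59 (2021), pp. 3574–3599; arXiv:2009.03430.

[5] P. Crouch and F. Silva Leite, *On the uniform finite generation of SO(n,ℝ)*, Systems Control Lett., 2 (1983).

[6] P. Davenport, *Rotations about nonorthogonal axes*, AIAA J., 11 (1973), no. 6.

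[7] J. Dénes, *The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs*, Publ. Math. Inst. Hungar. Acad. Sci., 4 (1959), pp. 63–71.

[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013. Section 2.5 contains the real normal form used in Lemma 2.1.

[9] A. Hurwitz, *Über die Erzeugung der Invarianten durch Integration*, Nachr. Ges. Wiss. Göttingen, Math.-Phys. Kl. (1897), pp. 71–90.

[10] V. Jurdjevic and H. J. Sussmann, *Control systems on Lie groups*, J. Differential Equations, 12 (1972), pp. 313–329.

[11] D. Montgomery and H. Samelson, *Transformation groups of spheres*, Ann. of Math., 44 (1943), pp. 454–470.

[12] P. Mullhaupt, *Nonlinear controllability and the propagation of local information: From the Kalman family to Lie brackets, rotation groups, and reachable subgroups*, arXiv:2608.20094, 2026.

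[13] X. Wang, B. Li, J.-S. Li, I. R. Petersen, and G. Shi, *Controllability and accessibility on graphs for bilinear systems over Lie groups*, arXiv:2007.11929, 2020.

[14] W. Zhang and J.-S. Li, *Analyzing controllability of bilinear systems on symmetric groups: Mapping Lie brackets to permutations*, IEEE Trans. Automat. Control, 65 (2020); arXiv:1708.02332.
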